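# A Doubling Guarantee for Base Stock under Pricing and Rationing, and a 7.5 Guarantee for Warehouse–Retailer Systems, with Poisson Demand and Lost Sales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-review lost-sales systems with unit Poisson demand, positive deterministic lead times, and no setup costs, in which the manager also decides whom to serve. At one location with any number of demand classes, we show that every policy with mean inventory $H$ is matched by a base-stock policy with stock-dependent admission probabilities. This policy has exactly the same fill rate in every class and mean inventory below $2H+1$. The coefficient 2 is tight. It follows that the best critical-level base-stock policy costs at most $\min\{2\,\mathrm{OPT}+h,\ 3\,\mathrm{OPT}\}$, where $h$ is the holding rate. Under dynamic pricing with any continuous concave revenue function, the best base-stock list-price profit is at least the optimal profit at holding rate $2h$, less $h$. We then prove a factor of 7.5 for one-warehouse multi-retailer systems with any number of heterogeneous retailers, provided that holding is no cheaper at a retailer than at the warehouse. This last policy randomizes and observes lost demand. The proofs rest on a level-crossing inequality that every admissible policy satisfies.

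## 1. Introduction

We prove uniform guarantees for simple replenishment rules in lost-sales systems where stock must also be priced, rationed, or allocated among stores. Throughout, demand is unit Poisson, lead times are positive and deterministic, and there are no setup costs and no disposal. The benchmark is the best nonanticipative policy, which may use the whole pipeline in both its ordering and its selling decisions. To our knowledge, these are the first constant-factor guarantees for these models that hold at all parameter values.

Hu (2026a) shows that base stock is within the tight factor $\sqrt2$ of optimal when there is one class of customers and service is mandatory. With several classes, serving everyone can cost arbitrarily more than the optimum (Section 4.5). The usual remedy keeps base-stock replenishment and lets prices or admissions depend on on-hand stock. We determine how much extra inventory this restriction can require.

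Let an arbitrary policy sell to class $i$ at rate $r_i$ and hold mean inventory $H$. Write $r=\sum_i r_i$ and let $L$ be the lead time. Our main result is that the base-stock level
$$S=\lceil rL+2H\rceil \tag{1}$$
supports exactly the same rates $r_i$, using admission probabilities that depend only on on-hand stock. Its mean inventory is $S-rL<2H+1$. The statement involves no cost parameters and holds for any number of classes. In cost terms it gives $2\,\mathrm{OPT}+h$, and the coefficient 2 is already tight with two classes. For given costs, the policy is found by a search over $S$ and a scalar recursion.

Because (1) preserves every fill rate separately, it applies to a warehouse whose classes are retailers. Suppose each retailer's holding rate is at least the warehouse's. We show that a simple family of policies then contains members with cost at most $7.5\,\mathrm{OPT}$, for any number of retailers with arbitrary demand rates, lead times, and penalties. Each retailer sends a Poisson stream of requests, triggered either by a random fraction of its customers, served or lost, or by a clock. The warehouse uses base stock with critical levels.

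The difficulty is that an optimal policy coordinates sales with the arrival times of all outstanding orders. We average out the history and then rescale the resulting one-lead-time problem. What remains is a single random variable obeying a level-crossing inequality. We test this inequality against the bid prices of an Erlang loss system, whose convexity gives the factor 2.

## 2. Literature Review

**Lost sales with one class.** Levi et al. (2008) give a 2-approximation in periodic review. In continuous review, Xin (2022) and Tong and Xu (2026) give asymptotic guarantees. Hu (2026a), the closest work, proves the finite factor $\sqrt2$ and a constant factor with setup costs. Like Hu, we start from the fact that supply over the next lead time is already committed, and we use his lower bound at the retailers. Averaging out the pipeline by convexity is an idea of Xin and Goldberg (2016). The rescaling step and the comparison with Erlang bid prices appear to be new.

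**Pricing and rationing.** Base-stock list-price policies are optimal in the zero-lead-time backlog model of Federgruen and Heching (1999). With lead times, Pang et al. (2012) obtain structural results, Bernstein et al. (2016) give a heuristic, and Chen et al. (2024) prove that constant orders are asymptotically optimal for long lead times. Ling et al. (2026) combine simple replenishment rules with online fulfillment.

Dekker et al. (2002) optimize within the critical-level base-stock family. The equivalent admission and pricing problems for loss systems are studied by Miller (1969), Paschalidis and Tsitsiklis (2000), and Besbes et al. (2022). These papers take one-for-one replenishment as given, whereas our benchmark does not.

**Distribution systems.** Andersson and Melchiors (2001) give a heuristic for the lost-sales warehouse–retailer model. Miao et al. (2022) prove asymptotic optimality when the warehouse stock is not replenished. With backlogging and setup costs, Hu (2026b) obtains the factor $5/2$.

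*Table 1. Closest finite guarantees under lost sales.*

| Result | System | Guarantee |
|---|---|---|
| Levi et al. (2008) | One class, periodic review | $2$ for dual balancing |
| Hu (2026a) | One class, Poisson | Tight $\sqrt2$ for base stock |
| This paper | Many classes, Poisson | $2\,\mathrm{OPT}+h$, with 2 tight |
| This paper | Warehouse and retailers, Poisson | $7.5$ |

*Notes.* All entries are for zero setup costs.

## 3. Model and Policies

### 3.1. System and Admissible Policies

Customers of class $i=1,\dots,n$ arrive according to independent Poisson processes $N_i$ with rates $\lambda_i>0$. Each asks for one unit. Orders arrive after $L>0$ time units, and the system starts empty. A policy places integer orders and decides whether to serve each customer from the on-hand stock $X(t)$. Unserved demand is lost. Decisions may use the entire past and independent randomization. Stock cannot be discarded.

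A *performance vector* $(r_1,\dots,r_n,H)$ of a policy is a finite limit point, as $T\to\infty$, of its expected sales rates and mean on-hand inventory over $[0,T]$. Write
$$r:=\sum_i r_i,\qquad \beta_i:=1-r_i/\lambda_i,\qquad \Lambda(q):=\sum_i\lambda_i(q-\beta_i)^+ .$$
Thus $\beta_i$ is the loss fraction of class $i$, and $\Lambda(1)=r$. A sale requires $X\ge1$, so Poisson compensation gives
$$1-\beta_i\le H. \tag{2}$$

Given a holding rate $h>0$ and penalties $p_i\ge0$, let $C(\pi)$ be the limsup of expected cost per unit time, and let $\mathrm{OPT}:=\inf_\pi C(\pi)$. A policy of finite cost has a performance vector with $hH+\sum_i p_i\lambda_i\beta_i\le C(\pi)$.

In the *pricing model*, customers arrive at rate $\lambda$ with independent marks uniform on $[0,\lambda]$. By posting a price, the manager chooses a predictable sales intensity $d(t)\in[0,\lambda]$, equal to zero at a stockout. A customer buys if the mark is at most $d(t)$. Revenue net of purchase cost accrues at rate $R(d(t))$, where $R$ is continuous and concave with $R(0)=0$. Let $\Pi^*(h)$ be the supremum over policies of liminf average profit at holding rate $h$.

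### 3.2. Exact Base-Stock Performance

A level-$S$ base-stock policy orders $S$ units initially and one unit after each sale. When $X=x$, it serves class $i$ with probability $\alpha_i(x)$, where $\alpha_i(0)=0$. It is a *critical-level policy* if $\alpha_i(x)=\mathbf 1\{x>k_i\}$ for integers $k_i\ge0$. Level zero means no replenishment. In the pricing model, a *base-stock list-price policy* uses an intensity that is a nondecreasing function of $X$.

Outstanding orders form a loss system with state-dependent arrival rates. By insensitivity (Brumelle 1978, Zachary 2007), the long-run law $\rho$ of $X$ is the probability vector satisfying
$$\rho_x\sum_i\lambda_i\alpha_i(x)=\rho_{x-1}\,\frac{S-x+1}{L},\qquad 1\le x\le S. \tag{3}$$
The sales rates are $s_i=\lambda_i\sum_x\rho_x\alpha_i(x)$, and mean inventory is $S-L\sum_i s_i$.

### 3.3. The Warehouse–Retailer System

Warehouse $0$ orders with lead time $L_0>0$ and ships from stock to retailer $i$ with lead time $L_i>0$. Retailer $i$ faces $N_i$ and must sell whenever it has stock. On-hand stock $I_i(t)$ costs $h_i$ per unit per unit time, where $h_i\ge h_0>0$. A lost demand costs $p_i\ge0$. Each unit shipped to retailer $i$ costs $c_i\ge0$, which may include in-transit holding. The system starts empty, and admissible policies are centralized and nonanticipative.

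In a *request policy*, retailer $i$ has a parameter $\theta_i\in(0,1)$ and uses one of two modes.

- In *demand mode*, each arriving customer, served or lost, triggers a request independently with probability $\theta_i$.
- In *clock mode*, requests follow an independent Poisson process of rate $\theta_i\lambda_i$.

The warehouse treats the requests as demand classes and runs a critical-level policy. It ships one unit for each accepted request and forgets rejected ones. The request streams are independent Poisson processes, so (3) describes the warehouse exactly.

## 4. Main Results

### 4.1. Main Theorems

Let $C_{\rm BS}$ be the least cost of a critical-level policy at a single location.

**Theorem 1 (Doubling Guarantee).** *Consider the model of Section 3.1.*

*(i) For every performance vector, base stock $S=\lceil rL+2H\rceil$ with suitable probabilities $\alpha_i(x)$ has sales rates exactly $r_1,\dots,r_n$ and mean inventory below $2H+1$.*

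*(ii) $C_{\rm BS}\le\min\{2\,\mathrm{OPT}+h,\ 3\,\mathrm{OPT}\}$.*

*(iii) Along a sequence of two-class instances, $\mathrm{OPT}/h\to\infty$ and the best base-stock cost, over all probabilities $\alpha_i(x)$, is $(2-o(1))\,\mathrm{OPT}$. Hence the coefficient 2 in (i) and (ii) cannot be reduced, whatever the additive constant.*

**Corollary 1 (Dynamic Pricing).** *Let $\Pi_{\rm BS}(h)$ be the supremum of profit over base-stock list-price policies, and let $\bar R:=\max R$. For $h>0$,*
$$\Pi_{\rm BS}(h)\ge\Pi^*(2h)-h,\qquad \bar R-\Pi_{\rm BS}(h)\le2\,[\bar R-\Pi^*(h)]+h .$$

**Theorem 2 (Warehouse–Retailer Guarantee).** *In the model of Section 3.3, the infimum cost of request policies is at most $7.5$ times the infimum cost of all admissible policies.*

### 4.2. Proof Structure

(i) *Constrain every policy.* Section 4.3 associates with each performance vector a nonnegative variable of mean $H$ that obeys a level-crossing inequality.

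(ii) *Carry the same sales with base stock.* Section 4.4 tests that inequality against Erlang bid prices. Section 4.5 proves tightness.

(iii) *Include retailers.* Section 4.6 bounds the retailer inventory under Poisson requests and applies step (ii) at the warehouse.

The appendices contain the supporting calculations.

### 4.3. A Level-Crossing Bound from Committed Supply

Sales during the next $t\le L$ time units cannot exceed the supply already committed, whose mean is $H+rt$. Committed supply is independent of future demand, so the constraint survives averaging over the past.

**Lemma 1 (Averaged Sales).** *For every performance vector there are $[0,1]$-valued processes $a_i(t)$, predictable with respect to demand on $[0,L]$, such that $\mathbb Ea_i(t)=1-\beta_i$ for almost every $t$ and, almost surely,*
$$A_t:=\sum_i\int_0^ta_i\,dN_i\le H+rt\qquad(0\le t\le L).$$

In particular, every $\beta_i$ is positive, because $N_i(L)$ is unbounded. The next result removes time from this description.

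**Proposition 1 (Level-Crossing Bound).** *For every performance vector there is a random variable $Z\ge0$ with $\mathbb EZ=H$ such that, for an independent $U$ uniform on $[0,1]$,*
$$\Lambda\bigl(\mathbb P(Z-U\le y)\bigr)\le\mathbb E\Bigl[r+\frac{H-Z}{L};\ Z\le y\Bigr]\qquad(y\in\mathbb R). \tag{4}$$

To interpret (4), view $Z$ as a divisible inventory. The left side is the least rate of sales from levels below $y$ that is compatible with the loss fractions. The right side is the inflow at those levels when supply arrives at rate $r$ and also corrects deviations from $H$ at rate $1/L$. Appendix A proves both results.

### 4.4. The Doubling Guarantee

#### 4.4.1. Bid prices.

Fix $S\ge1$ and real rewards $v_i$, at least one of them positive. Let $\Phi(w):=\sum_i\lambda_i(v_i-w)^+$.

**Lemma 2 (Erlang Bid Prices).** *There are a number $\gamma$, a continuous nonincreasing function $w\ge0$ on $[1,\infty)$, and a concave nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$, such that*
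$$\Phi(w(x))\le\varphi(x)\quad(x\ge1),\qquad \varphi(x)+\frac{S-x}{L}\,w(x+1)\le\gamma\quad(x\ge0). \tag{5}$$
*The level-$S$ critical-level policy that serves class $i$ at stock $x\ge1$ when $v_i>w(x)$ has $\sum_iv_is_i=\gamma$.*

Appendix B computes $\gamma=\gamma_S$ by a scalar recursion. With $v_i=p_i+hL$, the corresponding policy costs $\sum_ip_i\lambda_i+hS-\gamma_S$. Minimizing this expression over $S\le\sum_i\lambda_i(L+p_i/h)$, with $\gamma_0=0$, selects a policy that satisfies Theorem 1(ii). Larger levels cost more than no replenishment.

#### 4.4.2. Matching the sales rates.

For later use at the warehouse, we allow the arrivals to be thinned.

**Proposition 2 (Sales Comparison).** *Fix a performance vector and numbers $0<\theta\le\theta_i\le1$. Put*
$$r_i':=\theta_ir_i,\qquad r':=\sum_ir_i',\qquad S:=\Bigl\lceil r'L+\frac{2H+1}{\theta}-1\Bigr\rceil .$$
*For every $v\in\mathbb R^n$, some level-$S$ critical-level policy facing arrival rates $\theta_i\lambda_i$ has $\sum_iv_is_i\ge\sum_iv_ir_i'$.*

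*Proof.* If $S=0$, then $r'=0$. In that case, or if no $v_i$ is positive, reject every customer. Otherwise apply Lemma 2 with the rates $\theta_i\lambda_i$. We must show $\sum_iv_ir_i'\le\gamma$.

Let $U'$ equal $U$ with probability $\theta$ and zero otherwise, independently, and put $V:=Z-U'$. Define
$$\tilde\Lambda(q):=\sum_i\theta_i\lambda_i(q-\beta_i)^+,\qquad x(z):=\frac{2z+1}{\theta}-1 .$$
Fix $y$, and write $q=\mathbb P(Z\le y)$ and $\bar q=\mathbb P(Z-U\le y)\ge q$. Then $\mathbb P(V\le y)=q+\theta(\bar q-q)$. Each function $(q-\beta_i)^+$ is convex, nondecreasing, and at most $(1-\beta_i)q$ on $[0,1]$. Therefore
$$\tilde\Lambda(\mathbb P(V\le y))-\tilde\Lambda(q)\le\theta[\Lambda(\bar q)-\Lambda(q)],\qquad r'q-\tilde\Lambda(q)\ge\theta[rq-\Lambda(q)] .$$
Subtracting and using (4) gives
$$\tilde\Lambda(\mathbb P(V\le y))\le r'q+\frac\theta L\,\mathbb E[H-Z;Z\le y].$$
The last expectation is nonnegative, so its coefficient $\theta$ may be raised to $2/\theta$. Since $S\ge r'L+x(H)$,
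$$\tilde\Lambda(\mathbb P(V\le y))\le\mathbb E\Bigl[\frac{S-x(Z)}{L};\ Z\le y\Bigr]\qquad(-\infty<y\le\infty). \tag{6}$$

Let $E_i$ be the event that $V$ lies in its top $1-\beta_i$ quantiles, with ties broken at random. The left side of (6) equals $\sum_i\theta_i\lambda_i\mathbb P(E_i,\,V\le y)$. The right side vanishes for $y<0$, so $V\ge0$ almost surely on each $E_i$.

The function $\omega(z):=w(x(z)+1)$ on $[0,\infty)$ is a nonnegative mixture of the indicators $\mathbf 1\{z\le y\}$, $0\le y\le\infty$. Integrating (6) and using (5) gives
$$\sum_i\theta_i\lambda_i\mathbb E[\omega(V);E_i]\le\mathbb E\Bigl[\frac{S-x(Z)}{L}\,\omega(Z)\Bigr]\le\gamma-\mathbb E\varphi(x(Z)). \tag{7}$$

Next put $\xi:=(x(V)+1)\mathbf 1\{V\ge0\}$. Because $\mathbb EU'=\theta/2$, we have $\mathbb E[x(V)+1\mid Z=z]=x(z)$. The event $V<0$ is possible only if $z<1$, and it then contributes
$$\int_z^1(2z+1-2u)\,du=z(1-z)\ge0$$
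to this mean. Hence $\mathbb E[\xi\mid Z]\le x(Z)$. By (5), $\varphi(0)=0$, and Jensen's inequality,
$$\sum_i\theta_i\lambda_i\mathbb E[v_i-\omega(V);E_i]\le\mathbb E[\Phi(\omega(V));V\ge0]\le\mathbb E\varphi(\xi)\le\mathbb E\varphi(x(Z)). \tag{8}$$
Adding (7) and (8) proves the claim, since $\theta_i\lambda_i\mathbb P(E_i)=r_i'$. ∎

*Proof of Theorem 1(i) and (ii).* Take $\theta=\theta_i=1$. The equations (3) are linear in the variables $\rho_x$ and $\rho_x\alpha_i(x)\in[0,\rho_x]$. The sales vectors attainable at level $S$ therefore form a polytope. By Proposition 2, no linear functional separates $(r_1,\dots,r_n)$ from it. This vector is thus attainable, with mean inventory $S-rL<2H+1$.

For (ii), use $v_i=p_i+hL$ and write $\Delta:=\sum_ip_i\lambda_i\beta_i$. Proposition 2 gives
$$C_{\rm BS}\le\Delta+h(2H+1). \tag{9}$$
This is at most $2(\Delta+hH)+h$, and at most $3(\Delta+hH)$ if $H\ge1$. If $H<1$, average (9) with the no-replenishment cost $\sum_ip_i\lambda_i$, using weights $H$ and $1-H$. By (2), the result is at most $2\Delta+3hH$. Take the infimum over policies. ∎

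*Proof of Corollary 1.* Divide the marks into $n$ equal intervals and regard these as classes. Let $u_1\ge\dots\ge u_n$ be the slopes of the corresponding linear interpolant $R_n$ of $R$. A pricing policy is an admission policy that uses the position of a mark within its interval as randomization. Its revenue rate is at most $\sum_iu_ir_i+\|R-R_n\|_\infty$.

Apply Proposition 2 with $\theta=1$ and $v_i=u_i+hL$. The resulting policy serves an initial segment of classes that grows with stock, so it is a list-price policy. It earns at least $\sum_iu_ir_i-h(2H+1)$. Letting $n\to\infty$ proves the first inequality. Revenue never exceeds $\bar R$, so $\Pi^*(2h)\ge2\Pi^*(h)-\bar R$, which gives the second. ∎

### 4.5. Tightness of the Factor 2

*Proof of Theorem 1(iii).* Fix a small $\varepsilon>0$. Take $h=1$, $(\lambda_1,p_1)=(1,p)$, $(\lambda_2,p_2)=(\varepsilon,0)$, and $L=p^2$, and let $p\to\infty$.

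A base-stock policy of cost at most $p$ has $S/L\le u:=1+\varepsilon+1/p$. Summing (3) gives $\mathbb P(X\le x)-\beta_1\le u\,\mathbb P(X\le x-1)$, and hence
$$\mathbb P(X\le x)\le\beta_1(x+1)u^x.$$
Let $k:=\lfloor(1-\varepsilon)\ln p/\ln(1+\varepsilon)\rfloor$. Either $p\beta_1\ge k$, or $\mathbb P(X\le k)\le k(k+1)u^k/p\to0$. In both cases the cost is at least $(1-o(1))k$.

For comparison, order evenly spaced units at rate $d:=1+\varepsilon-\varepsilon^2$. Let $a>0$ solve $e^a-1=ad$, so that $a=2\varepsilon+O(\varepsilon^2)$. Serve class 1 whenever possible, and class 2 when $X>k':=\lceil\ln p/a\rceil$. As in Hu (2026a), let $Y$ be $X$ plus the elapsed fraction of the current delivery interval. It rises at rate $d$ and falls by one at each sale.

The drift of $e^{-aY}$ is at most $-ade^{-a}$ when $X=0$. It is zero when $1\le X\le k'$ and at most $\varepsilon ad/p$ when $X>k'$. The long-run stockout fraction is therefore at most $\varepsilon e^a/p$.

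The drift of $((Y-k'-1)^+)^2$ is at most $1+\varepsilon-2\varepsilon^2(Y-k'-1)^+$. Mean inventory is therefore at most $k'+1+(1+\varepsilon)/(2\varepsilon^2)$.

Thus $\mathrm{OPT}\le\ln p/a+O(1)$. The limiting cost ratio is at least $(1-\varepsilon)a/\ln(1+\varepsilon)$, which tends to 2 as $\varepsilon\to0$. Part (ii) shows that $\mathrm{OPT}\to\infty$ and supplies the matching upper bound. ∎

Rationing is essential in these instances. Base stock that serves everyone has cost of order at least $\sqrt p$, by the lower bound in the tightness proof of Hu (2026a), while $\mathrm{OPT}=O(\ln p)$.

### 4.6. Including Retailers

Retailers that replace their sales one for one would send non-Poisson orders to the warehouse. Request policies avoid this at a bounded cost in retailer inventory.

**Proposition 3 (Retailer Inventory).** *Consider retailer $i$ under a request policy, and let $s_i$ be its shipment rate.*

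*(i) In clock mode, its mean inventory is at most $s_i/((1-\theta_i)\lambda_i)$.*

*(ii) Suppose some admissible policy gives this retailer loss fraction $\beta_i$ and finite mean inventory $H_i$ along a sequence of horizons. With $\theta_i=1/(1+2\beta_i)$, one of the two modes has mean inventory at most $2H_i+1$ for all warehouse parameters.*

Appendix C gives the proof.

*Proof of Theorem 2.* Take a policy $\pi$ of finite cost. Choose horizons along which the sales rates $r_i=\lambda_i(1-\beta_i)$ and the mean on-hand inventories $H_0,\dots,H_n$ converge. Put $H:=\sum_{i=0}^nH_i$. Then
$$C(\pi)\ge\sum_{i=0}^nh_iH_i+\sum_{i=1}^n(p_i\lambda_i\beta_i+c_ir_i),\qquad \sum_{i=0}^nh_iH_i\ge h_0H .$$
By (2), $H_i\ge1-\beta_i$. If $H<6/7$, every $\beta_i$ exceeds $1/7$, and no replenishment costs at most $7C(\pi)$. Assume from now on that $H\ge6/7$.

*Pooling.* Treat a customer at retailer $i$ at time $t+L_i$ as a class-$i$ customer at time $t$. Cumulative warehouse receipts minus these shifted sales equal
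$$I_0(t)+\sum_{i=1}^nI_i(t+L_i)\ge0 .$$
Whether the customer is served depends only on shipments made by time $t$ and on earlier demand at retailer $i$. Orders and admissions are therefore nonanticipative in shifted time, with demand on each $[0,L_i]$ acting as independent randomization. We obtain a single-location policy with lead time $L_0$. It has a performance vector with rates $r_i$ and inventory at most $H$.

*Parameters.* Set
$$\theta_i:=\frac1{1+2\min\{\beta_i,1/6\}}\ge\frac34,\qquad r_i':=\theta_ir_i .$$
If $\beta_i\le1/6$, use the mode from Proposition 3(ii) and put $b_i(s):=2H_i+1$. Otherwise use clock mode and put $b_i(s):=4s/\lambda_i$. Take $S$ from Proposition 2, applied to the pooled policy with $\theta=3/4$.

Retailer inventories are bounded in mean, so sales rates equal shipment rates. A request policy with shipment rates $s_i$ therefore costs at most
$$h_0\Bigl(S-L_0\sum_is_i\Bigr)+\sum_{i=1}^n\bigl[h_ib_i(s_i)+p_i(\lambda_i-s_i)+c_is_i\bigr]. \tag{10}$$
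This is affine in $s$. By Proposition 2, some choice of critical levels makes it no larger than its value at $s_i=r_i'$.

*Cost comparison.* At $s_i=r_i'$, the terms of (10) satisfy the following bounds.

- Warehouse stock is $S-r'L_0\le\frac43(2H+1)\le\frac{38}{9}H$.
- If $\beta_i\le1/6$, then $H_i\ge5/6$ and $b_i\le3.2H_i$. Otherwise $b_i=3(1-\beta_i)\le3H_i$.
- Lost sales are $\lambda_i-r_i'\le\lambda_i(\beta_i+1-\theta_i)\le3\lambda_i\beta_i$.
- Shipments are $r_i'\le r_i$.

The total is at most $(38/9+3.2)\,C(\pi)\le7.5\,C(\pi)$. ∎

## 5. Concluding Remarks

With unit Poisson demand, a deterministic lead time, and no setup cost, one-for-one replenishment can reproduce the sales of any pricing or rationing policy with less than twice its inventory plus one unit. The coefficient 2 cannot be improved. Because each class keeps its fill rate, the comparison extends to a warehouse serving heterogeneous retailers.

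Several questions remain. The purely multiplicative worst-case cost ratio at one location lies in $[2,3]$. We do not claim that 7.5 is tight. Theorem 2 shows that good request parameters exist, but we give no efficient algorithm for selecting them. Setup costs, batch demand, unobserved lost demand at the retailers, and deeper distribution trees need further arguments.

## Appendix A. Averaging and Rescaling

### A.1. Proof of Lemma 1

Let $T_k$ be the horizons that define the performance vector, and let $\sigma$ be independent and uniform on $[0,T_k-L]$. Consider the decision the policy would take for a class-$i$ customer at time $\sigma+t$. Average it over $\sigma$, demand up to $\sigma$, and the policy's randomization, holding fixed the demand after $\sigma$. This gives a predictable function $a_i^k(t)\in[0,1]$ of a fresh demand stream. Its mean tends to $1-\beta_i$ uniformly in $t\le L$.

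Sales in $(\sigma,\sigma+t]$ are at most $X(\sigma)$ plus deliveries in that interval. This supply is determined at time $\sigma$. Its mean is $\mathbb EX(\sigma+t)$ plus expected sales, which is at most $H+rt+o(1)$. Averaging gives
$$\sum_i\int_0^ta_i^k\,dN_i\le H+rt+o(1)\quad\text{almost surely.}$$

Take a weak limit point of $(a_i^k)$ in the $L^2$ space of predictable processes. The integral is a bounded linear map into $L^2$, and all the constraints are closed and convex. They therefore pass to the limit at rational $t$ and at $L$, and then at all $t$ by right continuity. ∎

### A.2. Proof of Proposition 1

**Growth of the spread.** Let $g(y,t):=\mathbb E(y+A_t)^+$, which is Lipschitz in both arguments. A class-$i$ arrival raises $(y+A_t)^+$ by the conditional probability that both $U<a_i(t)$ and $y+A_{t-}+U\ge0$. These two events have probabilities $1-\beta_i$ and $g(y+1,t)-g(y,t)$. Their intersection has probability at least $(g(y+1,t)-g(y,t)-\beta_i)^+$. Poisson compensation gives
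$$g(y,t')-g(y,t)\ge\int_t^{t'}\Lambda\bigl(g(y+1,u)-g(y,u)\bigr)\,du\qquad(t<t'). \tag{A.1}$$

**Construction of $Z$.** For an integrable $W$ with mean zero, define
$$G_W(z):=\mathbb E(z+W)^+\ge z^+,\qquad\Psi_W(q):=\int_{1-q}^1F_W^{-1}(u)\,du .$$
These functions are conjugate:
$$\Psi_W(q)=\inf_z\{G_W(z)-qz\},\qquad G_W(z)=\max_{0\le q\le1}\{\Psi_W(q)+qz\}.$$
Every continuous concave function on $[0,1]$ that vanishes at both ends is of the form $\Psi_W$: take $W$ to be its derivative at a uniform point.

Put
$$W_t:=\frac Lt\,(A_t-rt),\qquad\Psi:=\inf_{0<t\le L}\Psi_{W_t}.$$
Then $\Psi$ is concave and $0\le\Psi\le\Psi_{W_L}$, so $\Psi=\Psi_W$ for some mean-zero $W$. Lemma 1 gives $\Psi(q)\le Hq$, hence $W\le H$. Set $Z:=H-W$ and $G:=G_W$. By conjugacy, $G\le G_{W_t}$ for every $t$.

**A time of slow growth.** Fix $q\in(0,1)$ and $\epsilon>0$. The function
$$f(t):=\min_y\{g(y,t)-q(y+rt)\}$$
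is Lipschitz, with $f(0)=0$ and $f(t)=(t/L)\Psi_{W_t}(q)$ for $t>0$.

Let $b:=\Psi(q)/L+\epsilon$. Choose $t_1$ with $f(t_1)<bt_1$, and let $t_0\ge0$ be the last earlier time with $f(t_0)\ge bt_0$. The average slope of $f$ on $(t_0,t_1)$ is below $b$. Some $t$ in this interval therefore has $f(t)<bt$ and $f'(t)<b$.

Let $y_\delta$ attain the minimum that defines $f(t+\delta)$. Then
$$f(t+\delta)-f(t)\ge g(y_\delta,t+\delta)-g(y_\delta,t)-qr\delta .$$
As $\delta\downarrow0$, the points $y_\delta$ stay bounded, and any limit point $y^*$ attains the minimum at $t$. By (A.1),
$$\Lambda\bigl(g(y^*+1,t)-g(y^*,t)\bigr)\le rq+b. \tag{A.2}$$

**Rescaling.** Put $s:=t/L\le1$ and $z:=(y^*+rt)/s$. Then
$$G(z)\le G_{W_t}(z)=qz+f(t)/s\le qz+\Psi(q)+\epsilon L. \tag{A.3}$$
By convexity,
$$g(y^*+1,t)-g(y^*,t)=s\,[G_{W_t}(z+1/s)-G_{W_t}(z)]\ge G_{W_t}(z+1)-G_{W_t}(z).$$
By $G_{W_t}\ge G$ and (A.3), the right side is at least $G(z+1)-qz-\Psi(q)-\epsilon L$.

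Let $\epsilon\downarrow0$. By (A.3), the points $z$ stay bounded, and any limit point $z_q$ minimizes $G(z)-qz$. Thus (A.2) yields
$$\Lambda\bigl(G(z_q+1)-G(z_q)\bigr)\le rq+\Psi(q)/L. \tag{A.4}$$

Finally, fix $y$. Put $z_0:=y-H$ and $q_0:=\mathbb P(Z\le y)$, which is the right derivative of $G$ at $z_0$. If $q_0=1$, then (4) follows from $\Lambda(1)=r$. Otherwise, every $q\in(q_0,1)$ has $z_q\ge z_0$, so
$$G(z_q+1)-G(z_q)\ge G(z_0+1)-G(z_0)=\mathbb P(Z-U\le y).$$
Let $q\downarrow q_0$ in (A.4), and note that $\Psi(q_0)=\mathbb E[H-Z;Z\le y]$. This is (4). ∎

## Appendix B. Bid Prices

*Proof of Lemma 2.* We solve the optimality equations of Miller's (1969) admission problem. The inverse $\Phi^{-1}:[0,\Phi(0)]\to[0,\max_iv_i]$ is continuous, decreasing, and convex. For $\gamma\in[0,\Phi(0)]$, set $\varphi_S=\gamma$ and
$$w_x=\Phi^{-1}(\varphi_x^+),\qquad\varphi_{x-1}=\gamma-\frac{S-x+1}{L}\,w_x\qquad(x=S,\dots,1). \tag{B.1}$$
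Downward induction shows that $\varphi_x$ is nondecreasing and $w_x$ is nonincreasing in $x$. The value $\varphi_0$ is continuous in $\gamma$, negative at $\gamma=0$, and positive at $\gamma=\Phi(0)$. Choose $\gamma$ with $\varphi_0=0$. Then $\varphi_x=\Phi(w_x)$ for $1\le x\le S$.

For concavity, write $b_j:=w_{S-j}$, so that $\varphi_{S-j}=\gamma-jb_{j-1}/L$. The second difference of $jb_{j-1}$ at $j\ge1$ is
$$(j-1)(b_j-2b_{j-1}+b_{j-2})+2(b_j-b_{j-1}),$$
where the first term is absent at $j=1$. Hence, if $b_0,\dots,b_{k-1}$ is convex, then $\varphi_S,\dots,\varphi_{S-k}$ is concave. For $k<S$, applying $\Phi^{-1}$ shows that $b_0,\dots,b_k$ is convex. By induction, $\varphi_0,\dots,\varphi_S$ is concave.

Interpolate both sequences linearly and keep them constant beyond $S$. The first inequality in (5) follows from the convexity of $\Phi$. The second is an equality at the integers $0,\dots,S$. Between consecutive integers, its left side is convex, because $(S-x)w(x+1)$ is a product of two nonincreasing affine functions. For $x\ge S$, it holds because $\varphi(x)=\gamma$ and $w\ge0$.

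For the stated policy, (3) and (B.1) give
$$\sum_iv_is_i=\sum_{x=1}^S\rho_x\Bigl[\varphi_x+w_x\sum_i\lambda_i\alpha_i(x)\Bigr]=\sum_{x=0}^S\rho_x\Bigl[\varphi_x+\frac{S-x}{L}\,w(x+1)\Bigr]=\gamma .\qquad∎$$

## Appendix C. Retailer Inventory

We prove Proposition 3. Drop the index $i$ and rescale time so that demand has rate one. Let $\mu$ be the rescaled lead time, and write $\delta:=1-\theta$ and $m:=\theta\mu$.

### C.1. Clock Mode

Deliveries are independent of the retailer's demand and have intensity at most $\theta$. The function $X(X+1)/2$ rises by $X+1$ at a delivery and falls by $X$ at a demand. Therefore
$$0\le\mathbb E[\text{deliveries by }T]-\delta\,\mathbb E\int_0^TX(t)\,dt .$$
This proves part (i). In particular, mean inventory is at most $\theta/\delta$.

### C.2. Demand Mode

Let $K$ count requests, and extend the processes to the whole time line. By the reflection formula, inventory under any pattern of rejections is at most the stationary process
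$$X^\circ(t):=\sup_{u\ge0}\{K(t-\mu-u,t-\mu]-N(t-u,t]\},$$
in which all requests are filled. Since $\theta<1$, this process has exponential tails.

Let $P$ count the requests in $(t-\mu,t]$, let $J$ count the other customers in that interval, and let $D$ count the deliveries in it. These are independent Poisson variables with means $m$, $\delta\mu$, and $m$.

The position $Y:=X^\circ+P$ rises by one when a requesting customer finds no stock. It falls by one when a nonrequesting customer is served, and it has no other changes. For an integer $k\ge m$, stationarity of $\sum_{j\le Y}(j-k)^+$ gives
$$\delta\,\mathbb E(Y-k)^+=\mathbb E\bigl[\theta(P+1-k)^++\delta(P-k)^+;\ X^\circ=0\bigr].$$

If $X^\circ(t)=0$, deliveries never outnumber customers as we scan $(t-\mu,t]$ backward. Given $(P,J,D)$, all interleavings are equally likely. By the ballot theorem, this event has conditional probability $(P+J+1-D)^+/(P+J+1)$. Using the Poisson identity
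$$\mu\,\mathbb E[\theta f(P+1,J)+\delta f(P,J+1)]=\mathbb E[(P+J)f(P,J)],$$
we obtain
$$\delta\mu\,\mathbb E(Y-k)^+\le\mathbb E[(P-k)^+(P+J-D)^+].$$

On $\{P>k\}$ we have $(P+J-D)^+\le P+J-D+(D-k)^+$. Write $e:=\mathbb E(P-k)^+$. Since $\mathbb E[(P-k)^+(P-m)]=m\,\mathbb P(P\ge k)$, the right side above is at most
$$m\,\mathbb P(P\ge k)+\delta\mu e+e^2 .$$
For $k\ge m$, the Cauchy–Schwarz inequality gives $e^2\le m\,\mathbb P(P\ge k)$. Because $\mathbb EX^\circ\le k-m+\mathbb E(Y-k)^+$, it follows that
$$\mathbb EX^\circ\le\mathbb E(k-P)^++\frac{2\theta}{\delta}\,\mathbb P(P\ge k)\qquad(k\ge m). \tag{C.1}$$

### C.3. Comparison with an Arbitrary Policy

With $\theta=1/(1+2\beta)$, we have $\eta:=2\theta/\delta=1/\beta\ge1$. Define
$$B_m(\eta):=\min_{k\in\mathbb Z_{\ge0}}\{\mathbb E(k-P)^++\eta\,\mathbb P(P\ge k)\}.$$
If a minimizer has $k\ge m$, demand mode holds at most $B_m(\eta)$ by (C.1). Otherwise a minimizer has $\mathbb P(P\ge k)\ge1/2$, since a Poisson variable with integer mean $k$ has median $k$. Clock mode then holds at most $\theta/\delta=\eta/2\le B_m(\eta)$.

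It remains to show that $B_m(\eta)\le2H+1$. Under the benchmark policy, the retailer is a single-class system with mandatory service, and the other demand streams act as randomization. Postponing every order by $\mu-m$ gives a policy with lead time $m$ and the same $(\beta,H)$.

For any such system and any $\eta\ge1$, Hu (2026a, Propositions 1 and 2) proves
$$H+\beta\eta\Bigl[1+\mathbb E\sup_{0\le t\le m}\{(1-1/\eta)t-N(t)\}\Bigr]\ge B_m(\eta).$$
The finite-horizon form in his Appendix B.2 has a bounded remainder, so the inequality holds at every limit point.

By Lemma 1, the process $Q_t:=H+(1-\beta)t-A_t$ is nonnegative. Hence, for all $t\le m$,
$$Q_m\ge Q_m-Q_{m-t}\ge(1-\beta)t-N(m-t,m].$$
Since $\mathbb EQ_m=H$, the expected supremum above is at most $H$ when $\eta=1/\beta$. Thus $B_m(\eta)\le2H+1$, which proves part (ii). ∎
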